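# Tight quasi-polynomial bounds for location problems on the real line with continuous demand

Claude

*Autonomous unpublished manuscript*

We locate $p$ centers on a segment when the demand has a piecewise constant density and the disutilities and setup costs are piecewise linear. We solve this problem exactly in $N^{O(\log p)}$ time, where $N$ is the input length with $p$ in unary, and in polynomial time when the disutilities are linear. For every fixed disutility that is continuous, strictly increasing, piecewise linear and not linear, the Exponential Time Hypothesis excludes an $N^{o(\log N)}$ algorithm, even without setup costs.

facility location, median problems, continuous demand, dynamic programming, computational complexity

## 0. Introduction

Hassin and Tamir [10] solved a general location model on the line, with $n$ demand points and arbitrary monotone disutilities, in $O(n^2)$ time. Their main tool was the quadrangle inequality. Faster algorithms for special cases followed [4], and the underlying path problem is now solvable in $O(n\log n)$ time [6]. With piecewise linear costs, the centers may also be placed anywhere on the line [5]. All these results assume finitely many demand points.

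We consider the same model with demand spread continuously along the line. Without setup costs, this is the problem of optimally quantizing a histogram [13]. Discretization, followed by the algorithms of [10,17], gives error $\varepsilon$ in time polynomial in $1/\varepsilon$. The quadrangle inequality still holds, so one might expect a polynomial exact algorithm as well.

We show that the true complexity is quasi-polynomial. For piecewise linear data we give an exact $N^{O(\log p)}$ algorithm, and a polynomial one for linear disutilities. Under the Exponential Time Hypothesis (ETH), a single change of slope makes the quasi-polynomial bound tight. For example, with the convex disutility $\max\{x,2x-1\}$ and no setup costs, the problem is neither polynomially solvable nor NP-hard unless ETH fails.

The model reduces to minimizing a sum $\sum_i w_i(x_i,x_{i+1})$ of piecewise quadratic submodular functions, and we obtain both bounds for such chains. Chains with piecewise linear node costs and convex piecewise linear link costs are polynomially solvable [9]. For piecewise quadratic costs, the algorithms of [12] are polynomial in the convex case and have an exponential bound otherwise. We know of no earlier subexponential exact algorithm for our model, and of no hardness result for it. In the plane, the rectilinear median problem with continuous demand and many centers is NP-hard [7].

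Our upper bound uses the comparison principles of Aubry and Le Daeron [1]. Its halving argument resembles Gusfield's bound for parametric shortest paths [8], which Carstensen showed to be tight [3]. Our lower bound borrows Plaisted's use of the Chinese remainder theorem [14], and the device of computing a value, using it and erasing it, as in [2].

## 1. The general model

Let $0=b_0<b_1<\dots<b_n=B$ divide $[0,B]$ into districts. Each point $t$ has a nondecreasing piecewise linear disutility $f_t$ on $[0,\infty)$, with $f_t(0)=0$. Jumps are allowed. The function $f_t$ is the same throughout a district and includes the demand density as a factor. The setup cost $C\ge0$ is continuous and piecewise linear on $[0,B]$. With $d(t,S)$ denoting the distance from $t$ to $S$, and $p\ge2$, the problem is

$$
\begin{aligned}\text{Minimize}\quad&\sum_{x\in S}C(x)+\int_0^B f_t(d(t,S))\,dt\\ \text{subject to}\quad&S\subseteq[0,B],\quad 1\le|S|\le p.\end{aligned}\tag{1.1}
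$$

All data are rational, and time is counted in bit operations. Let $N$ be the input length, with $p$ in unary. Let $m$ be the number of distinct distances, including $0$, at which some $f_t$ has a breakpoint.

**Theorem 1.** *Problem (1.1) has a rational optimal solution, which can be found in $(pm)^{O(\log p)}N^{O(1)}$ time.*

**Theorem 2.** *If every $f_t$ is linear, (1.1) can be solved in polynomial time.*

**Theorem 3.** *Fix a continuous, strictly increasing, piecewise linear function $f$ with rational data and $f(0)=0$, which is not linear. Consider the instances of (1.1) with $C=0$ and $f_t=a_tf$, where $a_t\ge0$ is constant on each district. Unless ETH fails, they cannot be solved in $N^{o(\log N)}$ time. In particular, they cannot be solved in $p^{o(\log p)}N^{O(1)}$ time.*

We use ETH through its consequence that 3-colorability of graphs with $\nu$ vertices cannot be decided in $2^{o(\nu)}$ time [11].

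Write $z^+=\max\{z,0\}$, and for real $x,y$ define

$$
w(x,y)=\int_0^B f_t\big(\min\{t-x,\,y-t\}^+\big)\,dt .\tag{1.2}
$$

This is the cost of serving the demand between consecutive centers $x\le y$. The next lemma contains the quadrangle inequality of [10].

**Lemma 1.** *The function $w$ is continuous and submodular; that is,*

$$w(x,y)+w(x',y')\le w(x,y')+w(x',y)\qquad(x\le x',\ y\le y').$$

*It is a quadratic polynomial on each cell of the arrangement of the lines*

$$
x=b_j-r,\qquad y=b_j+r,\qquad x+y=2b_j,\qquad y-x=2r,\tag{1.3}
$$

*where $r$ ranges over the $m$ breakpoints. If all $f_t$ are continuous, then $w$ is continuously differentiable.*

**Proof.** The integrand has the form $\min\{\alpha(x),\beta(y)\}$, with $\alpha$ nonincreasing and $\beta$ nondecreasing. Every such function is submodular. Continuity follows by dominated convergence.

Let $x<y$. The integrand changes its linear formula only at the points $b_j$ and $(x+y)/2$, at points $x+r$ left of $(x+y)/2$, and at points $y-r$ right of it. The order of these points is constant on each cell, so the integral is quadratic there.

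Finally, let all $f_t$ be continuous, and put $f_t=0$ outside $[0,B]$. Then $\partial_1w=-\int_x^{(x+y)/2}f_t'(t-x)\,dt$ for $x<y$, and $\partial_1w=0$ for $x\ge y$. This is continuous, and the same holds for $\partial_2w$. $\square$

Call a line *rising* if its slope is positive and finite. A *regular chain* is a sequence of functions $w_0,\dots,w_{k-1}$ on $\mathbb R^2$ with two properties:

(1) For some $\eta>0$, each $w_i(x,y)-\eta(y-x)^2$ is submodular and bounded below.

(2) Each $w_i$ is continuously differentiable, and is quadratic on each cell of a given arrangement of at most $M$ lines. At most $M_+$ of these lines are rising.

The *chain problem* is to minimize

$$
W(x)=\sum_{i=0}^{k-1}w_i(x_i,x_{i+1})\tag{1.4}
$$

for given $x_0$ and $x_k$.

We will repeatedly remove a kink from a continuous piecewise quadratic function. If the derivative jumps by $J$ at $t_0$, we add

$$
\frac{J}{4\gamma}\big((\gamma-|t-t_0|)^+\big)^2 .\tag{1.5}
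$$

This creates two more breakpoints and changes the function by at most $|J|\gamma/4$.

**Lemma 2.** *Problem (1.1) reduces in polynomial time to $p$ regular chain problems with $k\le p+1$, $M=N^{O(1)}$ and $M_+\le2m$.*

**Proof.** Extend $C$ by constants outside $[0,B]$. For $q=1,\dots,p$, put $x_0=-B$ and $x_{q+1}=2B$, and consider

$$
\sum_{i=1}^qC(x_i)+\sum_{i=0}^qw(x_i,x_{i+1}),\qquad x_1,\dots,x_q\in\mathbb R .\tag{1.6}
$$

If $0\le x_1<\dots<x_q\le B$, this is the objective of (1.1). In general, every $t\in[0,B]$ satisfies $x_i\le t<x_{i+1}$ for some $i$. Hence (1.6) is at least the cost of the set obtained by moving each $x_i$ to the nearest point of $[0,B]$. It therefore suffices to minimize (1.6) for each $q$.

Replace each jump of $f_t$, say at $r$, by a linear ramp on $[r,r+\eta]$. Remove the kinks of $C$ by (1.5) with $\gamma=\eta$, and add $\eta(x_{i+1}-x_i)^2$ for each $i$. By Lemma 1 the result is a regular chain with the stated parameters. Take the best of the $p$ solutions, move its points into $[0,B]$ and sort them. Its value in (1.6) is within $2^{N^{O(1)}}\eta$ of the optimum.

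It remains to round this point, for which we follow the argument of [16]. The point lies in a polytope on which (1.6) is a single quadratic. The polytope is defined by the ordering constraints, the bounds $0$ and $B$, one closed cell of (1.3) for each consecutive pair, and one piece of $C$ for each center. Consider the smallest face containing the point.

If the quadratic is not strictly convex on this face, choose a direction of nonpositive curvature. Move along it, in a sense that does not increase the cost, to the boundary of the face. Otherwise move toward the minimizer on the affine hull of the face, and stop at that minimizer or at the boundary. Repeat.

Each move that ends at the boundary lowers the dimension. It is a parallel or central projection with data of polynomial length, so it adds only polynomially many bits. The final point is a vertex, or the unique stationary point on the affine hull of a face. Its cost is therefore rational, with denominator at most $\Delta=2^{N^{O(1)}}$, independently of $\eta$.

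Starting the same procedure at an optimal point shows that the optimal value has this form too. Two distinct values of this form differ by at least $\Delta^{-2}$. Thus, for a suitable $\eta=2^{-N^{O(1)}}$, the rounded point is optimal. $\square$

## 2. A parametric approach for regular chains

Fix a regular chain. We call $x=(x_0,\dots,x_k)$ a *configuration*, and the pairs $(x_i,x_{i+1})$ its *links*. A configuration is *minimal* if it minimizes $W$ among configurations with the same two endpoints. By property (1), minimal configurations exist for all endpoints. Their restrictions to subchains are minimal. They are also *stationary*, that is,

$$
\partial_2w_{i-1}(x_{i-1},x_i)+\partial_1w_i(x_i,x_{i+1})=0,\qquad 0<i<k.\tag{2.1}
$$

The *type* of a configuration records, for every link and every line in its arrangement, whether the link lies on the line or on which side of it. We use three elementary facts.

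(a) By property (1), $\partial_1w_i$ is strictly decreasing in its second argument, and $\partial_2w_i$ in its first. Hence, if $x$ and $y$ are stationary and $x_i=y_i$ for some $0<i<k$, then

$$
\operatorname{sgn}(x_{i+1}-y_{i+1})=-\operatorname{sgn}(x_{i-1}-y_{i-1}).\tag{2.2}
$$

In particular, a stationary configuration is determined by any one of its links. Also, distinct stationary configurations $x\le y$ differ at every interior index.

(b) For a fixed type, equations (2.1) are linear, and they express $x_{i+1}$ as an affine function of $x_{i-1}$ and $x_i$. Convex combinations of stationary configurations of one type are stationary and have that type.

(c) The coordinatewise minimum and maximum satisfy $W(x\wedge y)+W(x\vee y)\le W(x)+W(y)$.

An *anchored family* is a finite sequence $x^1\le x^2\le\cdots$ of minimal configurations of a subchain, whose first links are collinear or whose last links are collinear. The anchoring links move monotonically along their line. By (a) and (b), the members of any one type are therefore consecutive. Let $T(k)$ be the largest number of types in an anchored family on a subchain with at most $k$ links.

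Along an anchored family, a link changes its position relative to a nonrising line at most twice. It may, however, cross a rising line many times. To count these crossings, consider configurations on the indices $0,\dots,j$, and let

$$
\ell(x)=x_j-ax_{j-1}-b,\qquad a>0 .
$$

**Lemma 3.** *Let $x\le x'$ be minimal, with $\ell(x)\le0\le\ell(x')$. Then there is a minimal $u$ with $x\le u\le x'$ and $\ell(u)=0$.*

**Proof.** Choose $G$ with $G'(z)=\partial_2w_{j-1}((z-b)/a,\,z)$. Let $u$ minimize $W(y)-G(y_j)$ over the box $x\le y\le x'$.

Let $y$ be any configuration with the endpoints of $u$. Then $y\wedge x$ has the endpoints of $x$, so (c) gives $W(y\vee x)\le W(y)$. In the same way $W((y\vee x)\wedge x')\le W(y\vee x)$. The configuration $(y\vee x)\wedge x'$ lies in the box and has the endpoints of $u$. Hence $W(u)\le W(y)$, and $u$ is minimal.

By (a), the derivative of $W(y)-G(y_j)$ with respect to $y_j$ has the sign of $\ell(y)$. If $\ell(u)>0$, then $u_j=x_j$. Since $u_{j-1}\ge x_{j-1}$, this gives $\ell(u)\le\ell(x)\le0$, a contradiction. The case $\ell(u)<0$ is symmetric. $\square$

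**Lemma 4.** *Let $1\le h<j$. Let $u\le u'$ be stationary, with $\ell(u)=\ell(u')=0$ and with the same type on the indices $h,\dots,j$. Then there is an affine function $\tilde\ell$ such that*

$$
\operatorname{sgn}\ell(x)=\operatorname{sgn}\tilde\ell(x_h,x_{h+1})
$$

*for every stationary $x$ with $u\le x\le u'$.*

**Proof.** If $u=u'$, take $\tilde\ell=0$. Otherwise $u_i<u_i'$ for $h\le i<j$ by (a), and also for $i=j$ because $a>0$. By (b), the configurations $u^t=(1-t)u+tu'$, $0\le t\le1$, are stationary on $h,\dots,j$. They satisfy $\ell(u^t)=0$.

Define $t_i\in[0,1]$ by $x_i=u_i^{t_i}$. For $h<i<j$, applying (2.2) to $x$ and $u^{t_i}$ gives

$$\operatorname{sgn}(t_{i+1}-t_i)=\operatorname{sgn}(t_i-t_{i-1}).$$

Moreover,

$$
\ell(x)=\ell(x)-\ell(u^{t_{j-1}})=(t_j-t_{j-1})(u'_j-u_j).
$$

Thus $\ell(x)$ has the sign of $t_{h+1}-t_h$, which is an affine function of $(x_h,x_{h+1})$. $\square$

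**Lemma 5.** *For $k\ge2$ we have $T(k)\le M^{O(1)}\big(k(M_++1)\big)^{O(\log k)}$. If $M_+=0$, then $T(k)\le2kM+1$.*

**Proof.** We may assume $M\ge2$. The second assertion was observed above. An arrangement has $O(M^2)$ faces, so $T(2)=O(M^4)$.

Let $k\ge3$ and $T'=T(\lfloor k/2\rfloor+1)$. By symmetry, consider a family anchored at its first link. Fix a rising line for the link $(x_{j-1},x_j)$, with equation $\ell=0$. We claim that $\operatorname{sgn}\ell$ changes at most $26T'$ times along the family. This is clear for $j\le2$, so let $j\ge3$ and restrict the family to $0,\dots,j$.

An *ascent* is a pair of consecutive members at which $\operatorname{sgn}\ell$ increases. If there are $A$ ascents, there are at most $3A+2$ changes of sign. Into each ascent insert a configuration $u$ given by Lemma 3, and call it a *marker*.

Put $h=\lfloor j/2\rfloor$. The original members, restricted to $0,\dots,h+1$, form an anchored family with at most $T'$ types. The markers, restricted to $h,\dots,j$, form a family anchored at its last link, so they also have at most $T'$ types. The merged sequence can therefore be cut into at most $2T'$ stretches in which neither of these two types changes.

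Consider the original members that lie between the first and last markers of a stretch. By (b), their links $(x_h,x_{h+1})$ are images of their first links under one affine map, so they are collinear. They are also ordered. By Lemma 4, $\operatorname{sgn}\ell$ is monotone along these members, so they contain at most two ascents. The stretch thus has at most four markers. Hence $A\le8T'$, which proves the claim.

Summing over all links and lines gives

$$
T(k)\le1+2kM+26kM_+\,T(\lfloor k/2\rfloor+1).\tag{2.3}
$$

Each application of (2.3) at least halves $k-2$, so $O(\log k)$ applications reach $k=2$. $\square$

**Theorem 4.** *The chain problem for a regular chain with rational data can be solved in time $\big(k(M_++1)\big)^{O(\log k)}$ times a polynomial in the input length. The time is polynomial if $M_+=0$.*

**Proof.** Fix $x_0$. Let $x,y$ be minimal on $0,\dots,i$, both starting at $x_0$, with $x_i\le y_i$. By (c), $x\wedge y$ is minimal. It shares its first link with $x$ or with $y$, so by (a) it equals one of them. Thus all minimal configurations starting at $x_0$ are comparable. Their first links lie on a vertical line, so they have at most $T(i)$ types.

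We compute these types for $i=1,\dots,k$, using $x_1$ as a parameter. By (b), the stationary configurations of a given type correspond to an interval of values of $x_1$. On this interval all coordinates are affine and $W$ is quadratic. The coefficients have polynomial length.

Given the types for $i-1$, extend each in all $O(M^2)$ ways. The stationary configurations of the resulting candidate types include every minimal configuration. Keep a candidate if one of its stationary configurations costs no more than every candidate configuration with the same $x_i$. This condition is a sentence over the reals with two variables and polynomials of degree at most two. Such sentences are decidable in polynomial time [15].

At the last stage, minimize $W$ over the remaining types, subject to the prescribed value of $x_k$. The total effort is polynomial in $T(k)$ and the input length, and Lemma 5 applies. $\square$

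Theorem 1 follows from Lemma 2 and Theorem 4.

## 3. The linear case

Suppose that $f_t(x)=a_tx$. The only rising line in (1.3) is $y=x$, and it can be removed. Define

$$
R(x)=\int_0^Ba_t(x-t)^+dt,\qquad \hat w(x,y)=R(x)+R(y)-2R\Big(\frac{x+y}2\Big).
$$

Comparing integrands shows that $\hat w=w$ for $x\le y$. For $x>y$ we have $\hat w\ge0=w$, because $R$ is convex. Hence $\hat w$ may replace $w$ in the proof of Lemma 2.

The function $\hat w$ is submodular and continuously differentiable. Its pieces are bounded by the lines $x=b_j$, $y=b_j$ and $x+y=2b_j$. The resulting chains have $M_+=0$, and Theorem 2 follows from Theorem 4.

## 4. The nonlinear case

Let $f$ be as in Theorem 3. After changing the units of length and cost, $f(x)=x$ on $[0,1]$, and $f$ has slope $\sigma$ on $[1,1+r_0]$. Here $r_0>0$, $\sigma>0$ and $\sigma\ne1$. Implied constants may depend on $f$. Define

$$
\Lambda(z)=\begin{cases}z^2/2&z\le0,\\ \sigma z^2/2&z\ge0,\end{cases}
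\qquad
H(u)=\max_z\{uz-\Lambda(z)\}=\begin{cases}u^2/2&u\le0,\\ u^2/(2\sigma)&u\ge0.\end{cases}
$$

We first build short chains whose value functions approximate prescribed periodic functions of very high frequency. We then encode graph coloring by such functions, and finally realize the chain as an instance of (1.1).

Fix a positive integer $Q$. A *step* is a triple $(U,\rho,c)$ with $\rho>0$ and $|c|\le\rho$. The function $U$ is continuously differentiable, piecewise quadratic and $2Q$-periodic, with $|U''|\le\rho$. The step maps a bounded function $V$ to

$$
y\mapsto\inf_x\{V(x)+U(x)+\rho\Lambda(y-x)+c(y-x)\}.\tag{4.1}
$$

A *program* $A$ is a composition of steps. Programs do not increase distances in the supremum norm. For $\theta>0$, let $\theta A$ be obtained by multiplying all the triples by $\theta$. Then $(\theta A)(\theta V)=\theta\,A(V)$.

We say that $A$ *adds $\phi$ with precision $E$* if

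$$
\|A(V)-V-\phi\|\le1/E
$$

for every bounded $V$ with Lipschitz constant at most $E$. Translating the functions $U$ gives a program that adds the corresponding translate of $\phi$.

**Lemma 6.** *Let $V$ and $g$ be bounded, and let $V$ have Lipschitz constant $\lambda\le1$. Suppose that $g'$ has Lipschitz constant $1$ and that $|g'-c|\le P$, where $P\ge1$. Then the step $(0,1/\theta,c)$ maps $V+g$ to a function within $O(\lambda P\theta+P^2\theta^2)$ of*

$$
V+g-\theta H(g'-c).
$$

**Proof.** At a point $y$, the two functions are the infima over $z$ of

$$
V(y-z)+g(y-z)+\Lambda(z)/\theta+cz\quad\text{and}\quad V(y)+g(y)-g'(y)z+\Lambda(z)/\theta+cz .
$$

Each expression exceeds its value at $z=0$ by at least $\Lambda(z)/\theta-(P+1)|z|$. Hence only $|z|=O(P\theta)$ matters. The expressions differ by at most $\lambda|z|+z^2/2$. $\square$

For a positive integer $P$, a *$P$-wave* is a continuous, even, $2P$-periodic, piecewise quadratic function with breakpoints in $\frac12\mathbb Z$. It has *height* $E$, an integer, if the coefficients of its pieces on $[0,P]$ are multiples of $1/E$ and are at most $E$ in absolute value.

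**Lemma 7.** *Let $Q=Pq_1\cdots q_l\ge2$, where $q_1,\dots,q_l$ are positive integers not exceeding $K$. Let $\phi$ be a $P$-wave of height $E\ge Q$, with at most $2K$ pieces on $[0,P]$. In time $(2^lK\log E)^{O(1)}$ one can construct a program that adds $\phi$ with precision $E$. It has $O(4^lK)$ steps, and each $U$ has $O(K)$ pieces per period.*

**Proof.** We use induction on $l$.

Let $l=0$. By (1.5), with $\gamma=E^{-O(1)}$, there is a continuously differentiable $2Q$-periodic $U$ within $1/(2E)$ of $\phi$. If $V+U$ has Lipschitz constant $\lambda$, the step $(U,\rho,0)$ maps $V$ to a function within $O(\lambda^2/\rho)$ of $V+U$. A sufficiently large $\rho=E^{O(1)}$ completes this case.

Let $l\ge1$, and put $\tau(s)=d(s,2P\mathbb Z)$, so that $\phi(s)=\phi(\tau(s))$. Use (1.5) to obtain a continuously differentiable $\chi$ on $[0,P]$, within $1/(2E)$ of $\phi$, with at most $6K$ breakpoints $t_j$.

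The second derivatives of $H(t-t_j)$ and $H(t_j-t)$ have nonzero jumps of opposite signs at $t_j$. By matching the jumps of $\chi''$, and omitting any $t_j$ with no jump, we can write

$$
\chi(t)=\psi(t)-\sum_j\mu_jH\big(e_j(t-t_j)\big),\qquad \mu_j>0,\quad e_j=\pm1,\tag{4.2}
$$

where $\psi$ is a quadratic polynomial. Choose an integer $D=E^{O(1)}$ that is at least $E$ and at least $\sum_j\mu_j$. Put $\theta=1/(c_0D^5)$, where $c_0$ is a large integer constant. Define

$$
g(s)=\int_{P/2}^s\big(\tau(t)-P/2\big)\,dt .
$$

Then $g(s+P/2)$ is a $P$-wave with two pieces on $[0,P]$, and $\psi(\tau(s))$ is a $P$-wave with one piece. Both are also $q_1P$-waves with at most $2K$ pieces on $[0,q_1P]$. By induction we can therefore form the following program $A'$, in which all four additions have precision $E'\ge\theta^{-2}$.

1. Add $g$.
2. For each $j$ with $e_j=1$, apply the step $(0,\,1/(\theta\mu_j),\,t_j-P/2)$.
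3. Add $-2g$.
4. For each $j$ with $e_j=-1$, apply the step $(0,\,1/(\theta\mu_j),\,P/2-t_j)$.
5. Add $g$.
6. Add $\theta\psi(\tau)$.

The steps in stages 2 and 4 satisfy $|c|\le\rho$, because $\theta\mu_jP\le1$.

Apply $A'$ to $\theta V$, where $V$ is bounded with Lipschitz constant at most $E$. We compare the computation with an ideal one, in which the additions are exact and step $j$ subtracts $\theta\mu_jH(e_j(\tau-t_j))$. By (4.2), the ideal result is $\theta V+\theta\chi(\tau)$.

Until stage 6, each ideal function is the sum of $0$, $g$ or $-g$ and a function with Lipschitz constant $\lambda=O(\theta D^2)\le1$. Each addition, applied to its ideal input, thus has error at most $\theta^2$. In stage 2 the function $g$ is present and $g'-c=\tau-t_j$. In stage 4 the function $-g$ is present and $-g'-c=t_j-\tau$. By Lemma 6, these two stages have total error

$$
\sum_jO(\lambda P\theta\mu_j+P^2\theta^2\mu_j^2)=O(\theta^2D^4).
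$$

Since programs do not increase distances, the errors add up. Hence $A=\theta^{-1}A'$ satisfies

$$
\|A(V)-V-\chi(\tau)\|=O(\theta D^4)\le1/(2E)
$$

for large $c_0$. So $A$ adds $\phi$ with precision $E$.

All the numbers $t_j$ and $\mu_j$, and the coefficients of $\psi$, are bounded by $E^{O(1)}$ and have a common denominator $E^{O(1)}$. We can therefore take $E'=E^{O(1)}$ to be a height for all four waves. The lengths of these numbers grow by a constant factor per level, and each step is rescaled at most $l$ times. There are four recursive calls and $O(K)$ further steps. The stated bounds follow. $\square$

**Proof of Theorem 3.** Take a graph with $\nu$ vertices, where $\nu$ is large. Divide the vertices into $\kappa=\lceil\sqrt\nu\rceil$ groups of size at most $\kappa$. For $a=1,\dots,\kappa$, choose a prime $q_a$ between $2^a3^\kappa$ and $2^{a+1}3^\kappa$. Put $Q=q_1\cdots q_\kappa$.

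An integer $j$ colors group $a$ according to the last $\kappa$ ternary digits of $d(j,q_a\mathbb Z)$. By the Chinese remainder theorem, every assignment of three colors to the vertices arises from some $j$.

For $a<b$, let $J_{ab}$ be the set of integers whose coloring is proper on the union of groups $a$ and $b$. This set is symmetric about $0$ and has period $q_aq_b$. If it is empty, the graph is not 3-colorable. Otherwise $\phi_{ab}(s)=d(s,J_{ab})^2$ is a $q_aq_b$-wave. Put

$$
\Phi=\sum_{a<b}\phi_{ab}.
$$

If the graph is 3-colorable, then $\min\Phi=0$. If it is not, then $\Phi\ge1/4$ everywhere, because an integer nearest to $s$ lies outside some $J_{ab}$.

Apply Lemma 7 to each $\phi_{ab}$, with $P=q_aq_b$, $l=\kappa-2$, $K=q_\kappa^2$ and $E=100\kappa^2Q^2$. Compose the resulting programs. Every partial sum of the $\phi_{ab}$ has Lipschitz constant at most $E$. In time $2^{O(\kappa)}$ we thus obtain a program $A$ with $\|A(0)-\Phi\|\le1/100$.

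Let its steps be $(U_i,\rho_i,c_i)$ for $i=1,\dots,p-1$; this defines $p$. By (4.1), the infimum of $A(0)$ is the minimum over $\xi\in\mathbb R^p$ of

$$
\mathcal E(\xi)=\sum_{i=1}^{p-1}\big[U_i(\xi_i)+\rho_i\Lambda(\xi_{i+1}-\xi_i)+c_i(\xi_{i+1}-\xi_i)\big].\tag{4.3}
$$

This minimum is at most $0.01$ if the graph is 3-colorable, and at least $0.24$ otherwise.

Since $|c_i|\le\rho_i$, the convex function $\rho_i\Lambda(z)+c_iz$ has its minimizer in $[-Q,Q]$. Adding $\pm2Q$ to all of $\xi_{i+1},\dots,\xi_p$ changes only this term of (4.3). Hence $\mathcal E$ has a minimizer with $|\xi_1|\le Q$ and $|\xi_{i+1}-\xi_i|\le3Q$ for all $i$. We may therefore restrict $\xi$ to the box $|\xi_i|\le3pQ$, which contains $O(p)$ periods in each coordinate.

Rescale the variables so that the box becomes $|\xi_i|\le\omega$, where $\omega=\min\{r_0,1/(16p)\}$. Since $\Lambda$ is positively homogeneous of degree two, the form (4.3) and the inequalities $|U_i''|\le\rho_i$ are preserved. We keep the same notation, and put $\rho_0=\rho_p=0$ and $U_p=0$.

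We now define a demand density on $[0,2p+2]$. The $i$-th *window* is $[2i-\omega,2i+\omega]$, and its *flanks* are the two adjacent intervals of length $\omega$. Suppose for the moment that the centers are $2i+\xi_i$, with $|\xi_i|\le\omega$.

First, for $i<p$, place density $2\rho_i$ on $[2i+\frac34,2i+\frac54]$. Let $F(x)=\int_0^xf$ and $z=\xi_{i+1}-\xi_i$. Serving this demand costs

$$
2\rho_i\big[2F(1+z/2)-F(\tfrac34-\xi_i)-F(\tfrac34+\xi_{i+1})\big].
$$

Since $F(1+y)=\frac12+y+\Lambda(y)$ for $-1\le y\le r_0$, this equals $\rho_i\Lambda(z)-\rho_i\xi_i^2-\rho_i\xi_{i+1}^2$ plus an affine function.

Second, at the point $2i+t$ of the $i$-th window, place density

$$
U_i''(t)/2+\rho_{i-1}+\rho_i .
$$

This is piecewise constant and nonnegative. As $f(x)=x$ on $[0,1]$, the second derivative of its cost with respect to $\xi_i$ is twice the density at the center. The cost is therefore $U_i(\xi_i)+(\rho_{i-1}+\rho_i)\xi_i^2$ plus an affine function.

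The total cost so far is $\mathcal E(\xi)+\sum_i\beta_i\xi_i$ plus a constant, with computable $\beta_i$. Third, place density $|\beta_i|/\omega$ on the right flank of window $i$ if $\beta_i>0$, and on its left flank otherwise. This cancels the linear terms.

Let $Z(S)\ge0$ be the cost of serving all this demand from an arbitrary set $S$. For centers in the windows, $Z=\mathcal E(\xi)+Z_0$, where $Z_0$ is a computable constant.

It remains to keep the centers in the windows. Let $Y(S)$ be the cost of serving unit density on all the flanks. If some point $2i$ has no center within distance $1/2$, then

$$Y(S)\ge2\omega(\tfrac12-2\omega)\ge8p\omega^2.$$

Otherwise each point $2i$ has exactly one such center, $2i+\xi_i$, and this center serves both its flanks. Their cost is a convex even function of $\xi_i$. It equals $3\omega^2$ for $|\xi_i|\le\omega$, and $3\omega^2+\delta^2$ for $|\xi_i|=\omega+\delta$, $0\le\delta\le\omega$.

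Thus $Y\ge3p\omega^2$ always, with equality when each window contains a center. Moreover, for $0<\delta\le\omega$, we have $Y\ge3p\omega^2+\delta^2$ unless each window has a center within distance $\delta$.

Choose $\delta$ so that moving every center by at most $\delta$ changes $Z$ by at most $0.01$. This is possible because $f$ is Lipschitz. Then choose $\mu$ with $\mu\delta^2\ge Z(\{2,4,\dots,2p\})$. Both numbers can be given polynomial length. Add density $\mu$ to all the flanks, so that the objective becomes $Z+\mu Y$. Its minimum is within $0.01$ of

$$
\min\mathcal E+Z_0+3p\mu\omega^2 .
$$

The optimal value therefore decides whether the graph is 3-colorable. The instance is constructed in time $2^{O(\kappa)}$ and has length $N=2^{O(\sqrt\nu)}$. An $N^{o(\log N)}$ algorithm would decide 3-colorability in $2^{o(\nu)}$ time. $\square$

The proof needs the optimal value only to within $0.01$, and that value is at most $2^{N^{O(1)}}$. Under ETH, it thus also excludes a $(1+\varepsilon)$-approximation in time polynomial in $N$ and $\log(1/\varepsilon)$. By Lemma 2, the lower bound holds for regular chains with bounded $M_+$, so the exponent in Theorem 4 has the right order.

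In summary, for a fixed continuous, strictly increasing, piecewise linear disutility there are two possibilities under ETH. The problem is polynomial if the disutility is linear. Otherwise it is solvable in $p^{O(\log p)}N^{O(1)}$ time and not in $p^{o(\log p)}N^{O(1)}$ time. Our lower bound does not cover general disutilities with jumps or flat pieces. Neither bound covers the squared error of [13], for which the pieces of $w$ are cubic.
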